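\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\oo}{\mathsf{o}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Infinitely Many Local Minima of the Kullback-Leibler Divergence\\ in Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To see how badly convexity can fail for the Kullback-Leibler divergence in finite hidden Markov models, we fix the source of the data and study the divergence as a function of the fitted parameter. We construct three examples in which it has infinitely many distinct local minimum values. The first is a correctly specified binary model with two states and positive entries, whose only unknown is the switching rate. The second is a correctly specified model with $17$ states and $16$ letters in which all transition and emission probabilities are free; its true parameter has zero entries. The third is the unrestricted binary model with two states, fitted to a finite-state source of period two. In each case the minima approach the boundary of the parameter space, and we show that this is unavoidable. It follows that the divergence between positive two-state models is not definable in any o-minimal structure. For the $17$-state model, we also show that the number of local minima is unbounded over positive true parameters, and that in our example the likelihood of $n$ observations almost surely has at least $c\log n$ local maxima for all large $n$.
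\end{abstract}

\noindent\textbf{Keywords:} hidden Markov model, Kullback-Leibler divergence, local minima, Lyapunov exponent, maximum likelihood, non-convexity.

\section{Introduction}\label{sec:intro}

The Kullback-Leibler (KL) divergence governs the large-sample behavior of likelihood methods. Up to an additive constant it is the limit of the normalized negative log likelihood, so its local minima are places where a hill-climbing method can stop no matter how long the data record is. For hidden Markov models (HMMs), the study of this limit goes back to \cite{BP,Leroux}. Fuh, Kao and Pang \cite{FKP} express it through stationary expectations and show that it is approximately quadratic near the true parameter. They also remark that it need not be convex. We ask how far from convex it can be.

Several results bear on this question. For Gaussian mixtures, Srebro \cite{Srebro} asked whether the limiting likelihood can have a spurious local maximum, and Jin et al.\ \cite{Jin} showed that it can. Am\'endola, Drton and Sturmfels \cite{ADS} showed that the number of critical points of a Gaussian mixture likelihood is unbounded as the sample varies. In phylogenetics the likelihood can have a continuum of maximizers with a common value \cite{Chor}. For HMMs, convergence guarantees for the Baum-Welch algorithm such as those of \cite{YBW} require a starting point near the truth. We know of no earlier example of a fixed finite HMM whose limiting likelihood has infinitely many local maximum values.

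To state the problem formally, let $\{X_n\}$ be a stationary Markov chain on a finite set with irreducible transition matrix $P$. Given the chain, let the observations $Y_n$ be independent letters of a finite alphabet with distributions $f(\cdot|X_n)$. Put $\theta=(P,f)$, and let $\ell(\theta;Y_{1:n})$ be the log likelihood. As in \cite{FKP}, the KL-divergence is
\begin{equation}\label{KL}
K(\theta_1,\theta)=\lim_{n\to\infty}\frac1n\big[\ell(\theta_1;Y_{1:n})-\ell(\theta;Y_{1:n})\big],\qquad P^{\theta_1}\text{-a.s.}
\end{equation}
We call $\theta_1$ the source and $\theta$ the fitted parameter.

If the fitted model is an i.i.d.\ mixture or an observed Markov chain, then $K(\theta_1,\cdot)$ is a constant plus a finite combination of logarithms of polynomials. Such a function has finitely many local minimum values. If the fitted model is an HMM with entries bounded away from zero, analyticity gives the same conclusion; see Proposition~\ref{prop}. One might therefore expect finiteness in general. We show that it fails already for a correctly specified model with two states, two letters and one parameter. It also fails when all entries of $P$ and $f$ are free, so it is not an artifact of restricting the model to a line.

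The mechanism comes from statistical physics. The limit \eqref{KL} is a difference of Lyapunov exponents; see, for example, \cite{DK}. Derrida and Hilhorst \cite{DH} predicted that a product of nearly diagonal random $2\times2$ matrices with off-diagonal entries of order $\eps$ has a singular term $\eps^{2\alpha}$ in its Lyapunov exponent. They also found that for lattice disorder the amplitude can be periodic in $\log\eps$. The power law was proved in \cite{GGG} for a class of i.i.d.\ disorders with a density. The idea of a log-periodic term is thus not ours. We tune the source so that $2\alpha=1$, and this term then competes at every scale with the linear cost of normalizing the transition probabilities. The work lies in proving that each side wins infinitely often, in arranging this within a correctly specified model, and in controlling all the other directions of an unrestricted model.

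Section~\ref{sec:main} states the results, and Section~\ref{sec:mle} draws consequences for maximum likelihood estimation. Section~\ref{sec:ex} describes the three constructions, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Main Results}\label{sec:main}

We first fix notation and give conditions that produce infinitely many local minima. We then collect the estimates shared by the three constructions and state the theorems.

\subsection{Notations and Conditions}

Let $\Theta_{k,d}$ be the set of all $\theta=(P,f)$ with $k$ states, $d$ letters and $P$ irreducible. It carries the maximum norm $\|\cdot\|$. A parameter is \emph{positive} if all entries of $P$ and $f$ are positive. Interiors, boundaries and local minima are taken relative to the fitted model $\Theta\subset\Theta_{k,d}$. The model is \emph{correctly specified} if $\theta_1\in\Theta$.

For a word $w$ of length $|w|$, put
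\[
Z_\theta(w)=\max_x P^\theta(Y_{1:|w|}=w\mid X_0=x).
\]
Let $\Lambda(\theta_1,\theta)$ be the $P^{\theta_1}$-a.s.\ limit of $n^{-1}\ell(\theta;Y_{1:n})$. We write $\Lambda(\theta)$ when the source is fixed, so that $K(\theta_1,\theta)=\Lambda(\theta_1)-\Lambda(\theta)$. The \emph{weight} of a hidden path is the product of the transition and emission probabilities that it uses to produce the given observations.

We say that $K(\theta_1,\cdot)$ has \emph{infinitely many wells} on $\Theta$ if there are a finite level $K^\circ$ and a sequence of local minimizers such that the minimizers lie in different connected components of $\{\theta\in\Theta:K(\theta_1,\theta)<K^\circ\}$ and their values tend to $K^\circ$. These values then form an infinite set. In particular, the minimizers cannot be explained by relabeling the states or by any other lack of identifiability.

We shall find a number $\Lambda^\circ$ and compact sets $V_j\subset\Theta$ with disjoint interiors that satisfy the following conditions for large $j$.

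\medskip
B1. $\Lambda<\Lambda^\circ$ on the boundary of $V_j$.

B2. $\Lambda>\Lambda^\circ$ at some point of $V_j$.

B3. $\sup_{V_j}\Lambda\to\Lambda^\circ$ as $j\to\infty$.

\subsection{Preliminary Results}

\begin{lemma}\label{lem:usc}
The limit $\Lambda(\theta_1,\theta)\in[-\infty,0]$ exists, equals $\lim n^{-1}E^{\theta_1}\ell(\theta;Y_{1:n})$, and is jointly upper semicontinuous. For positive $\theta$ it is continuous in $\theta_1$.
\end{lemma}

\begin{lemma}\label{lem:wells}
Under B1--B3, $K(\theta_1,\cdot)$ has infinitely many wells on $\Theta$, with a local minimizer in $V_j$ for every large $j$.
\end{lemma}

The next estimate is the source of the oscillation.

\begin{lemma}\label{lem:sum}
For $b\ge1$ there is $C_b$ such that, for $0<\rho\le1/2$ and integers $j\ge0$,
\[
\sum_{l\in\mathbb Z}\rho^{\max(l,0)}\log\big(1+b\rho^{2j+1}\rho^{-2l}\big)\le C_b\,\rho^{j+1}\log(1/\rho).
\]
\end{lemma}

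We also use two elementary facts. First, if $z(I)\ge0$ is given for each interval $I\subset\{1,\dots,n\}$, then
\begin{equation}\label{union}
\log\sum_{\mathcal F}\prod_{I\in\mathcal F}z(I)\le\sum_I\log\big(1+z(I)\big),
\end{equation}
where $\mathcal F$ runs over all families of disjoint intervals. This follows by expanding $\prod_I(1+z(I))$.

Second, fix a reference parameter $\theta^\circ=(P^\circ,f^\circ)\in\Theta_{k,d}$ and numbers $\nu_x>0$. Call an entry of $\theta$ a \emph{defect} if the same entry of $\theta^\circ$ is zero, and let $t(\theta)$ be the sum of the defects. With $D_{KL}$ the divergence of probability vectors, define
\begin{align*}
D(\theta)&=\sum_x\nu_x\Big\{D_{KL}\big(P^\circ(x,\cdot)\,\|\,P(x,\cdot)\big)+D_{KL}\big(f^\circ(\cdot|x)\,\|\,f(\cdot|x)\big)\Big\},\\
U(\eps)&=\big\{\theta\in\Theta_{k,d}:\ t(\theta)\le\eps,\ \|\theta-\theta^\circ\|\le\eps^{1/3}\big\}.
\end{align*}
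For small $\eps$ the set $U(\eps)$ is compact. A row whose defects sum to $u$ has divergence at least $-\log(1-u)\ge u$. Together with Pinsker's inequality, this gives $D(\theta)\ge\min_x\nu_x\cdot\max\{t(\theta),2\|\theta-\theta^\circ\|^2\}$. Hence
\begin{equation}\label{cost}
D(\theta)\ge\eps\min_x\nu_x\qquad\text{on the boundary of }U(\eps).
\end{equation}

\subsection{Main Results}

The first theorem concerns a two-state chain seen through a binary symmetric channel. The channel and the stationary distribution are known, and only the switching rate is fitted.

\begin{theorem}\label{thm:line}
There are rational numbers $a,\theta_1\in(0,1)$ and $\delta\in(0,1/2)$ with the following property. In the model with states and letters $\{0,1\}$ given by
\begin{equation}\label{family}
P_\theta=\begin{pmatrix}1-a\theta&a\theta\\ \theta&1-\theta\end{pmatrix},\qquad f(1|0)=f(0|1)=\delta,\qquad 0<\theta<1,
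\end{equation}
the function $K(\theta_1,\cdot)$ has infinitely many wells. The corresponding local minima are strict and tend to $\theta=0$.
\end{theorem}

\begin{remark}
Every member of \eqref{family} is positive, and the parameter enters affinely. Conditions C1--C6 of \cite{FKP} hold with a constant weight function. Thus, under those conditions, the local quadratic approximation in \cite[Theorem 2]{FKP} cannot be strengthened to any global shape property that implies finitely many local minima, such as convexity or concavity on each of finitely many intervals.
\end{remark}

\begin{remark}
Non-convexity is illustrated in \cite{FKP} by simulating a three-state model whose transition probabilities all equal $1/3$. The observations of that model are i.i.d., with a success probability affine in the parameter, so its exact divergence is convex. Theorem~\ref{thm:line} confirms that the assertion of non-convexity is nevertheless correct.
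\end{remark}

A local minimum along a line may disappear when more parameters are freed. In the next two theorems all parameters are free.

\begin{theorem}\label{thm:full}
There is $\theta_1\in\Theta_{17,16}$, with rational entries and an aperiodic transition matrix, such that $K(\theta_1,\cdot)$ has infinitely many wells on $\Theta_{17,16}$. This $\theta_1$ has zero entries.
\end{theorem}

Without correct specification, the smallest nontrivial model is enough.

\begin{theorem}\label{thm:two}
There is $\theta_1\in\Theta_{20,2}$, with rational entries and a transition matrix of period two, such that $K(\theta_1,\cdot)$ has infinitely many wells on $\Theta_{2,2}$.
\end{theorem}

These theorems are extremal in two senses. No function on a subset of a Euclidean space has uncountably many local minimum values. Moreover, the approach to the boundary cannot be avoided, by the following consequence of known results.

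\begin{proposition}\label{prop}
Fix a source $\theta_1$, and let $\Theta\subset\Theta_{k,d}$ be semialgebraic. Then $K(\theta_1,\cdot)$ has finitely many local minimum values on $\Theta$ in each of the following cases:
\begin{enumerate}
\item every transition matrix in $\Theta$ has identical rows;
\item the state is observed, that is, $Y_n=X_n$ throughout $\Theta$;
\item all entries of all $\theta\in\Theta$ are bounded below by a positive constant.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:line} also limits how explicit a formula for $K$ can be.

\begin{corollary}\label{cor:form}
The function $K(\theta_1,\cdot)$ of Theorem~\ref{thm:line} is not definable in any o-minimal expansion of the real field. In particular, it is not a finite expression in real constants, real algebraic functions, and the real exponential and logarithm.
\end{corollary}

\section{Maximum Likelihood Estimation}\label{sec:mle}

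Criteria such as the AIC studied in \cite{FKP} require the global maximum of the likelihood over an unrestricted model, which is usually sought by local search from several starting points. We record two consequences of Theorem~\ref{thm:full} and its proof. The first shows that positivity of the true parameter gives no bound on the number of local minima.

\begin{corollary}\label{cor:open}
For every $N$ there is a nonempty open set of positive $\theta_1\in\Theta_{17,16}$ for which $K(\theta_1,\cdot)$ has at least $N$ local minimizers on $\Theta_{17,16}$, lying in different components of one sublevel set.
\end{corollary}

The second shows that the wells appear in the sample likelihood.

\begin{corollary}\label{cor:sample}
For the source of Theorem~\ref{thm:full} there is $c>0$ such that, almost surely for all large $n$, the function $\ell(\cdot\,;Y_{1:n})$ has at least $c\log n$ local maximizers on $\Theta_{17,16}$, lying in different components of one superlevel set.
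\end{corollary}

\section{Examples}\label{sec:ex}

Each construction depends on a small number $r$, the reciprocal of the square of an integer. They share the following heuristic. The fitted model has one main explanation of the data. It can leave this explanation and later return to it by using two entries of size $\eps$, and making these entries available costs about $\eps$ per observation. The data contain stretches, with frequency proportional to $r^l$, on which the alternative explanation is better by a factor $r^{-2l}$. The net gain is therefore roughly
\[
\text{const}\cdot\sum_l r^l\log(1+\eps^2r^{-2l})-\eps .
\]
At $\eps=r^j$ the sum is of order $\eps$. At $\eps=r^{j+1/2}$ it is $O(\eps\sqrt r\log(1/r))$, by Lemma~\ref{lem:sum}. With a suitable constant, the gain changes sign infinitely often.

\begin{example}[An unknown switching rate]\label{ex1}
In \eqref{family}, take $a=r^{3/2}$ and $\delta=r^2/(1+r^2)$. Define the true parameter by
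\begin{equation}\label{tune}
\frac1{\theta_1}=\frac{g_1}{g_1-1}-\frac{ag_0}{1-g_0},\qquad\text{where}\quad g_0=\frac{2r}{1+r^2},\quad g_1=\frac{1+r^4}{r(1+r^2)} .
\end{equation}
Then $\theta_1=1-r+O(r^2)$, which lies in $(0,1)$.
\end{example}

\begin{example}[An unrestricted, correctly specified model]\label{ex2}
The $16$ letters are $\#,\A,\B,\A',\B',\oo$, the four points $i\in\{1,2,3,4\}$, and the six two-element subsets $s\subset\{1,2,3,4\}$. A state named after a letter always emits that letter. The states $c,c',c_1,c_2,c_3$ always emit $\oo$. The state $v_i$ emits one of the three subsets containing $i$, uniformly at random. Put
\[
\kappa=2^{-9},\qquad p=\frac{r^2}2,\qquad \gamma=\frac{r^2(1-r)}{(2-r^2)(2-r)} .
\]
We define the source $\theta_1$ and a reference parameter $\theta^\circ$ together. Both have the ten states $\#,\A,\B,\A',\B',c',1,2,3,4$ and the transitions
\[
\#\xrightarrow{1/2}\A,\qquad \#\xrightarrow{\kappa/2}\A'\to c',\qquad c'\xrightarrow{1/2}c',\qquad c'\xrightarrow{1/2}\B',\qquad \B,\B',i\to\#,
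\]
where an unlabeled arrow has probability one. The source has the seven further states $c_1,c_2,c_3,v_1,\dots,v_4$, with
\[
\A\to c_1\xrightarrow{1-\gamma}\B,\qquad c_1\xrightarrow{\gamma}c_2\to c_3\xrightarrow{1-r}\B,\qquad c_3\xrightarrow{r}c_3,\qquad \#\xrightarrow{(1-\kappa)/8}v_i\to i .
\]
The reference parameter instead has the state $c$ and the six states $s$, with
\[
\A\to c\xrightarrow{1-p}\B,\qquad c\xrightarrow{p}c,\qquad \#\xrightarrow{(1-\kappa)/12}s\xrightarrow{1/2}i\quad(i\in s).
\]
Both parameters belong to $\Theta_{17,16}$. The reference parameter spends two more states than the source on the words $s\,i\,\#$, and it is two states short for the words $\A\oo^n\B\#$. The wells accumulate at $\theta^\circ$.
\end{example}

\begin{example}[The unrestricted two-state model]\label{ex3}
Let $\{N_t\}$ be the stationary binary process obtained by concatenating i.i.d.\ blocks $000$, $10$ and $11110$, with probabilities proportional to
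\[
1,\qquad q=\frac{3r^2-4r^3+r^5}{1-r^2},\qquad r^3 .
\]
The expected numbers of ones and zeros in a block have ratio $(q+4r^3)/(3+q+r^3)=r^2$. Hence $P(N_t=1)=\delta:=r^2/(1+r^2)$.

Let $\{R_t\}$ be an independent alternating binary sequence with uniform phase, and set $Y_t=R_t+N_t \bmod 2$. The current block, the position within it and $R_t$ form an irreducible chain with $20$ states and period two. This is the source. The reference parameter $\theta^\circ\in\Theta_{2,2}$ changes state at every step and has $f^\circ(1|0)=f^\circ(0|1)=\delta$.
\end{example}

\section{Conclusion}\label{sec:con}

The KL-divergence of a finite HMM can have infinitely many local minimum values. This happens in a positive, correctly specified two-state family, and also in models with no constraint on the parameters. The sources are tuned exactly, and the depths of the wells decrease geometrically, so we make no claim about typical sources. It remains open whether a single positive source can produce infinitely many wells in an unrestricted model; Corollary~\ref{cor:open} gives only arbitrarily large finite numbers. We also do not know the least number of states for which Theorem~\ref{thm:full} holds.

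\appendix
\section{Appendix: Proofs of the Main Results}

Throughout, $C$ denotes an absolute constant and $C_r$ a constant that may depend on $r$. Both may change from line to line. We first fix $r$ sufficiently small and then let $j\to\infty$. The symbol $o(\cdot)$ refers to this limit and is uniform over the parameters under consideration. Unmarked probabilities and expectations refer to the source.

\subsection{Proofs of Lemmas \ref{lem:usc}--\ref{lem:sum}}

\begin{proof}[Proof of Lemma \ref{lem:usc}]
This is the subadditive argument of \cite{Leroux}. We have $Z_\theta(ww')\le Z_\theta(w)Z_\theta(w')$. Since the stationary distribution is positive, the likelihood of $w$ is within a constant factor of $Z_\theta(w)$. Kingman's theorem gives both limits and the formula
\[
\Lambda(\theta_1,\theta)=\inf_n\frac{F_n}n,\qquad F_n=\sum_{|w|=n}P^{\theta_1}(Y_{1:n}=w)\log Z_\theta(w).
\]
With $0\log0=0$, each summand is nonpositive and jointly upper semicontinuous. Hence $\Lambda$ is upper semicontinuous.

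If $\theta$ is positive with smallest transition probability $u$, then $Z_\theta(ww')\ge uZ_\theta(w)Z_\theta(w')$. Therefore $(F_n+\log u)/n\le\Lambda\le F_n/n$, and $\Lambda$ is a uniform limit of continuous functions of $\theta_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:wells}]
By Lemma~\ref{lem:usc}, $\Lambda$ attains its maximum on $V_j$. By B1 and B2 the maximizer is an interior point, so it is a local minimizer of $K$. A connected subset of $\{\Lambda>\Lambda^\circ\}$ containing it cannot meet the boundary of $V_j$, and so lies in the interior of $V_j$. Condition B3 completes the proof, with $K^\circ=\Lambda(\theta_1)-\Lambda^\circ$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
Since $\log(1+x)\le x$, the terms with $l<0$ sum to at most $b\rho^{2j+1}$, and those with $0\le l\le j$ sum to at most $2b\rho^{j+1}$. The term with $l=j+i$, $i\ge1$, is at most $\rho^{j+i}\{\log(1+b)+2i\log(1/\rho)\}$. Summing over $i$ gives the claim.
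\end{proof}

\subsection{Proof of Theorem \ref{thm:line}}

We use Example~\ref{ex1}. Put $\xi_t=2Y_t-1$, $S_n=\xi_1+\dots+\xi_n$ and $S(I)=\sum_{t\in I}\xi_t$. Then $f(Y_t|1)/f(Y_t|0)=r^{-2\xi_t}$. With $\Lambda^\circ=E\log f(Y_1|0)$, we have
\begin{equation}\label{paths}
\Lambda(\theta)-\Lambda^\circ=\lim_{n\to\infty}\frac1n\log\sum_{x\in\{0,1\}^n}P^\theta(X_{1:n}=x)\,r^{-2\sum_t x_t\xi_t}.
\end{equation}

\emph{Step 1: the walk $S$.} The numbers in \eqref{tune} are $g_x=E[r^{-\xi_t}\mid X_t=x]$, and the equation for $\theta_1$ is equivalent to
\[
\{1-(1-a\theta_1)g_0\}\{1-(1-\theta_1)g_1\}=a\theta_1^2g_0g_1 .
\]
Set
\[
h(1)=1,\qquad h(0)=\frac{a\theta_1g_1}{1-(1-a\theta_1)g_0}=\frac ar\,(1+O(r)).
\]
Then $\sum_{x'}P_{\theta_1}(x,x')g_{x'}h(x')=h(x)$. Hence $r^{-S_n}h(X_n)$ is a martingale, and $0<h\le1$.

Given the past of $(X,Y)$, the next step of $S$ is upward with probability at most $\max(a\theta_1,1-\theta_1)+\delta\le2r$. Compare $S$ with a simple random walk having this upward probability. From either initial state:
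\begin{itemize}
\item $S$ reaches $l\ge1$ with probability at most $(3r)^l$;
\item the expected number of $n\ge0$ with $S_n\ge0$ is at most $\sum_n(8r)^{n/2}\le2$;
\item the hitting time of $-1$ has mean at most $2$ and second moment at most $C$.
\end{itemize}

Let $\tau_l$ be the hitting time of $l$, and let $P_x$ denote probability given $X_0=x$. Conditioning on the first step gives $P_0(\tau_1<\infty)\le a+\delta+9r^2\le2a$. Thus $P_x(\tau_1<\infty)\le3rh(x)$ for both $x$. Also $Eh(X_0)\le h(0)+a\le2a/r$. For $l\ge1$, the strong Markov property and optional stopping give
\[
P(\tau_l<\infty)\le3r\,E\big[h(X_{\tau_{l-1}});\,\tau_{l-1}<\infty\big]\le3r^l\,Eh(X_0)\le6ar^{l-1}.
\]
Consequently $G(l)=\sum_{n\ge1}P(S_n=l)$ satisfies
\begin{equation}\label{green}
G(l)\le12ar^{l-1}\quad(l\ge1),\qquad G(l)\le2\quad(l\le0).
\end{equation}

\emph{Step 2: an upper bound.} Let $\eps_j=r^{j+1/2}/\sqrt a$ and $0<\theta\le\eps_j$. Put $z=a\theta^2/(1-a\theta)^2$, so that $z\le2r^{2j+1}$ for large $j$. Since $1-\theta\le1-a\theta$, a path with $J$ maximal runs of ones has probability at most $(1-a\theta)^{n-1}z^{J-1}$.

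Apply \eqref{union} to \eqref{paths} with $z(I)=zr^{-2S(I)}$, and take expectations. By stationarity, \eqref{green} and Lemma~\ref{lem:sum},
\begin{align}
\Lambda(\theta)-\Lambda^\circ&\le-a\theta+\sum_{l\in\mathbb Z}G(l)\log\big(1+2r^{2j+1}r^{-2l}\big)\notag\\
&\le-a\theta+Cr^{j+3/2}\log(1/r)+o(r^j).\label{up1}
\end{align}
Since $a\eps_j=r^{j+5/4}$, the right side is negative at $\theta=\eps_j$ when $r$ is small and $j$ is large.

\emph{Step 3: a lower bound.} Let $\theta=r^j\sqrt{e/a}$, which lies in $(\eps_j,\eps_{j-1})$. Cut time into successive trials. A trial ends when the increment of $S$ since its start reaches $-1$ or $j$, and it is successful in the second case. Optional stopping gives $h(x)\le r^{-j}P_x(\text{success})+r$. So, given the past, each trial succeeds with probability at least
\[
r^j\big(h(0)-r\big)\ge r^{j+1/2}/2 .
\]
Its duration has conditional mean at most $2$. By the Cauchy-Schwarz inequality, its duration times the indicator of success has conditional mean at most $C(3r)^{j/2}$.

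Let $n$ run through the end times of the trials. Let $N$ be the number of successes up to time $n$, and let $T$ be their total duration. The strong law for martingale differences with bounded variances gives, almost surely,
\[
\liminf N/n\ge r^{j+1/2}/4,\qquad \limsup T/n\le C(3r)^{j/2}.
\]
In \eqref{paths}, keep only the path that equals $1$ exactly during the successful trials. It has at most $N$ runs of ones, so its term is at least a constant times
\[
(1-a\theta)^n(1-\theta)^T\big(a\theta^2r^{-2j}\big)^N=(1-a\theta)^n(1-\theta)^Te^N .
\]
Since $a\theta=\sqrt e\,r^{j+3/4}$, for small $r$ and large $j$ we obtain
\[
\Lambda(\theta)-\Lambda^\circ\ge\tfrac14r^{j+1/2}-\sqrt e\,r^{j+3/4}-o(r^j)>0 .
\]

The intervals $V_j=[\eps_{j+1},\eps_j]$ therefore satisfy B2, and they satisfy B1 and B3 by \eqref{up1}. Lemma~\ref{lem:wells} gives the wells.

Finally, Ruelle's theorem \cite{Ruelle} states that the top Lyapunov exponent of a stationary product drawn from finitely many matrices with positive entries is real analytic in those entries. Apply it to the matrices $(P(x,x')f(y|x'))_{x,x'}$. It shows that $K(\theta_1,\cdot)$ is analytic on $(0,1)$. Since this function is not constant, its local minima are strict. \qed

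\subsection{Proof of Theorem \ref{thm:full}}

We use Example~\ref{ex2}.

\emph{Step 1: reduction to blocks.} Cut the observations after each $\#$. The resulting blocks are i.i.d.\ and of three types, with law
\[
\mu(\A\oo^n\B\#)=\frac{\mu_n}2,\qquad \mu(\A'\oo^n\B'\#)=\frac\kappa2\,2^{-n},\qquad \mu(s\,i\,\#)=\omega:=\frac{1-\kappa}{24}\quad(i\in s).
\]
We call these types I, II and III. Here $n\ge1$, $\mu_1=1-\gamma$, $\mu_2=0$, and $\mu_n=\beta r^{n-1}$ for $n\ge3$, where
\[
\beta=\frac{(1-r)^2}{(2-r^2)(2-r)}\in[1/5,1].
\]
The choice of $\gamma$ gives $\sum_n n\mu_n=1+\gamma(2-r)/(1-r)=1/(1-p)$.

Name the $17$ fitted states as in $\theta^\circ$. Let $M$ be the mean block length, and put
\[
Q_\theta(w)=P^\theta(Y_{1:|w|}=w,\ X_{|w|}=\#\mid X_0=\#).
\]
For $\theta$ near $\theta^\circ$, the law of large numbers gives
\begin{equation}\label{sandwich}
\sum_w\mu(w)\log Q_\theta(w)\le M\Lambda(\theta)\le\sum_w\mu(w)\log Z_\theta(w).
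\end{equation}
The upper bound is submultiplicativity. For the lower bound, keep only the paths that are in state $\#$ at the end of each block.

Under $\theta^\circ$, each block $w$ is produced from state $\#$ by exactly one path. Call it the reference path, and let $W_\theta(w)$ be its weight under $\theta$. Let $\nu_x$ be the expected number of visits of this path to $x$ during a block, so that $\min_x\nu_x=\kappa/2$. The expected number of transitions from $x$ to $x'$ is $\nu_xP^\circ(x,x')$. For $x=c$ this follows from $\sum n\mu_n=1/(1-p)$, and for the other states it is immediate. Hence
\begin{equation}\label{ref}
\sum_w\mu(w)\log W_\theta(w)=M\Lambda^\circ-D(\theta),\qquad\text{where}\quad M\Lambda^\circ:=\sum_w\mu(w)\log W_{\theta^\circ}(w).
\end{equation}

\emph{Step 2: a lower bound.} Let $\sigma=r^j/8$. Obtain $\theta^{(j)}$ from $\theta^\circ$ by setting
\[
P(\A,c')=\sigma,\quad P(\A,c)=1-\sigma,\quad f(\B|\B')=\sigma/\kappa,\quad f(\B'|\B')=1-\sigma/\kappa .
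\]
Then $D(\theta^{(j)})=\sigma+o(r^j)$. The block $w=\A\oo^n\B\#$ can now also be produced through the states $\A,c',\dots,c',\B',\#$, with weight $\sigma^22^{-n}/(2\kappa)$. On the other hand,
\begin{equation}\label{W0}
W_{\theta^{(j)}}(w)\le W_{\theta^\circ}(w)=(1-p)2^{-n}r^{2(n-1)} .
\end{equation}
For $n=j+1$, the new path has at least $1/(128\kappa)=4$ times the weight of the reference path. We use $Q\ge5W$ for this block and $Q\ge W$ for all others. By \eqref{ref}, for large $j$,
\begin{equation}\label{gain}
\sum_w\mu(w)\log Q_{\theta^{(j)}}(w)-M\Lambda^\circ\ge\Big(\frac\beta2\log5-\frac18-o(1)\Big)r^j\ge0.03\,r^j .
\end{equation}

\emph{Step 3: counting paths.} Let $\eps=\eps_j=r^{j+1/2}$ and $\theta\in U(\eps)$. Call a block \emph{short} if $|w|\le\eps^{-1/4}$. For short blocks, $W_\theta(w)=(1+o(1))W_{\theta^\circ}(w)$. We bound $Z_\theta(w)$ for a short block by sorting the paths according to the number of defects they use, counted with multiplicity. A \emph{step} is a transition together with the emission that follows it.

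\medskip
(a) \emph{Paths from $\#$ with at most one defect.} The only path with no defect is the reference path.

A single transition defect is impossible. Indeed, if no emission is a defect, the path can differ from the reference path only by exchanging $c$ and $c'$. A maximal stretch of exchanged states is both entered and left through defects.

A path with a single emission defect follows transitions of $\theta^\circ$, and under $\theta^\circ$ it would spell a word that differs from $w$ in exactly one position. For types I and II there is no such word:
\begin{itemize}
\item the first letter is determined by the later $\B$ or $\B'$;
\item an $\oo$ could only become $\B$ or $\B'$, which must be followed by $\#$;
\item the letter $\B$ or $\B'$ could only become $\oo$, which cannot be followed by $\#$;
\item the last letter is determined by its predecessor.
\end{itemize}
For $w=s\,i\,\#$, the possible words are $s'\,i\,\#$ with $s'\ne s$ and $i\in s'$, and $s\,i'\,\#$ with $s=\{i,i'\}$.

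Let $H(w)W_\theta(w)$ be the total weight of these one-defect paths. All type III blocks have probability $\omega$ under both $\mu$ and $\theta^\circ$. Two distinct subsets share at most one point, and two distinct points lie in exactly one subset. Since $\nu_s=2\omega$ and $\nu_i=3\omega$,
\begin{equation}\label{linear}
\sum_w\mu(w)H(w)\le(1+o(1))\,\omega\Big\{\sum_{s\ne s'}f(s|s')+\sum_{i\ne i'}f(i|i')\Big\}\le\frac23D(\theta).
\end{equation}

(b) \emph{Paths from $x\ne\#$ with at most one defect.} Under $\theta^\circ$, the states that emit the first letter of a block are entered only from $\#$. So the first step uses a defect and the later steps do not. This forces the path to agree with the reference path from the second position on.

From any state, the steps that emit a given letter and use a defect have total weight at most $\eps$. The first two steps of the reference path have weight at least $1/C$. These paths therefore have total weight at most $C\eps W_\theta(w)\le W_\theta(w)$.

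\medskip
(c) \emph{Paths from any given state with at least two defects.} Let $\phi=1/2$ on $\{c,c'\}$ and $\phi=1$ elsewhere. At $\theta^\circ$ we have
\[
\sum_{x'}P(x,x')f(\oo|x')\phi(x')\le\phi(x)/2\qquad\text{for all }x.
\]
On $U(\eps)$ the same inequality holds with $1/2+C\eps^{1/3}$ in place of $1/2$. Hence $Z_\theta(\oo^m)\le C2^{-m}$ for $m\le\eps^{-1/4}$. Any $m$ consecutive letters of a block contain a run of at least $m-3$ letters $\oo$. So they too are emitted with probability at most $C2^{-m}$ from any state.

For type I we need more. A proper prefix or suffix of length $m$ that is produced without defects must use the state $c$ for each $\oo$. Since $P(c,c)\le1/4$, its weight is at most $C4^{-m}$.

Let $m\le m'$ be the first and last steps that use a defect. These steps contribute a factor of at most $\eps^2$. This remains true if $m=m'$, since that step then uses two defects. For type I, the total weight of the paths in (c) is therefore at most
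\[
C\eps^2\sum_{1\le m\le m'\le|w|}4^{-m}\,2^{-(m'-m)}\,4^{-(|w|-m')}\le C\eps^22^{-|w|}.
\]
By the equality in \eqref{W0}, this is at most $C\eps^2r^{-2(n-1)}W_\theta(w)$ for $w=\A\oo^n\B\#$. For types II and III, the same argument with $2$ in place of $4$ gives the bound $C\eps^2|w|^22^{-|w|}\le C\eps^2|w|^2W_\theta(w)$.

\medskip
\emph{Step 4: an upper bound.} By (a)--(c), every short block satisfies
\[
\log\frac{Z_\theta(w)}{W_\theta(w)}\le
\begin{cases}
\log\big(1+C\eps^2r^{-2(n-1)}\big)&\text{for }w=\A\oo^n\B\#,\\
H(w)+C\eps^2|w|^2&\text{for types II and III}.
\end{cases}
\]
For blocks that are not short, the left side is at most $-\log W_\theta(w)\le C_r|w|$. These blocks contribute $o(\eps)$ to the mean, because the block length has an exponential tail. Now use \eqref{ref}, \eqref{linear}, the bound $\mu_n\le r^{n-1}$ and Lemma~\ref{lem:sum}. On $U(\eps_j)$ we obtain
\begin{equation}\label{barrier}
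\sum_w\mu(w)\log Z_\theta(w)-M\Lambda^\circ\le-\frac13D(\theta)+C\eps_j\sqrt r\log(1/r)+o(\eps_j).
\end{equation}
The constant $C$ does not depend on $r$. By \eqref{cost}, for small $r$ and large $j$ the right side is at most $-\kappa\eps_j/12$ on the boundary of $U(\eps_j)$.

Let $V_j$ be $U(\eps_j)$ with the interior of $U(\eps_{j+1})$ removed. Conditions B1 and B3 follow from \eqref{sandwich} and \eqref{barrier}. For small $r$, the number $t(\theta^{(j+1)})=513\,r^{j+1}/8$ lies strictly between $\eps_{j+1}$ and $\eps_j$, and it bounds $\|\theta^{(j+1)}-\theta^\circ\|$. So $\theta^{(j+1)}$ is interior to $V_j$, and B2 follows from \eqref{sandwich} and \eqref{gain}. Lemma~\ref{lem:wells} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:two}}

We use Example~\ref{ex3}, with $\nu_0=\nu_1=1/2$ and $\Lambda^\circ=\delta\log\delta+(1-\delta)\log(1-\delta)$. The defects are $P(0,0)$ and $P(1,1)$. The normalized log weight of the path $R$ under $\theta$ converges to $\Lambda^\circ-D(\theta)$, almost surely and in mean.

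Put $S(I)=\sum_{t\in I}(2N_t-1)$ and $\rho=r^3$. Over $m$ consecutive blocks this sum is $3T_m$, where $T$ is a random walk whose steps $-1,0,1$ have probabilities proportional to $1,q,\rho$. For small $r$,
\begin{equation}\label{greenT}
\sum_{m\ge0}P(T_m=l)=\frac{1+q+\rho}{1-\rho}\,\rho^{\max(l,0)}\le2\rho^{\max(l,0)},\qquad E\rho^{-T_1/2}\le2\sqrt\rho+q\le\frac12 .
\end{equation}

\emph{Step 1: an upper bound.} Let $\eps=\eps_j=r\rho^{j+1/2}$ and $\theta\in U(\eps)$. A path is determined by the maximal intervals on which it differs from $R$. It uses a defect at each end of such an interval, except at the ends of the sample. The ratio of its weight to that of $R$ is therefore at most a constant, independent of $n$, times the product over these intervals of
\[
z(I)=2\eps^2r^{-2S(I)}e^{\eta|I|},\qquad \eta=C_r\eps^{1/3}.
\]

Let a block have sum $u\in\{-3,0,3\}$. Each of its suffixes has sum at most $\max(u,0)$, and each of its subintervals has sum at most $1+\max(u,0)$. Given $I$, take the blocks that meet it, and discard the first or the last one if its sum is negative. This leaves a possibly empty run $J$ of $m$ blocks with
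\[
S(I)\le1+S(J),\qquad |I|\le5(m+2).
\]
We locate an empty run at the end of the first block that meets $I$. Each run then arises from at most $100$ intervals, and there is at most one block per unit of time. By \eqref{union},
\[
\Lambda(\theta)-\Lambda^\circ\le-D(\theta)+100\sum_{m\ge0}E\log\big(1+2\rho^{2j+1}\rho^{-2T_m}e^{5\eta(m+2)}\big).
\]
For $m\le\eps^{-1/4}$ the exponential is at most $2$, so \eqref{greenT} and Lemma~\ref{lem:sum} apply. The remaining terms sum to $o(\eps)$, by $\log(1+x)\le4x^{1/4}$ and the second part of \eqref{greenT}. Thus
\begin{equation}\label{up3}
\Lambda(\theta)-\Lambda^\circ\le-D(\theta)+C\eps_j\sqrt r\log(1/r)+o(\eps_j)\qquad\text{on }U(\eps_j).
\end{equation}
By \eqref{cost}, this is negative on the boundary of $U(\eps_j)$ for small $r$ and large $j$.

\emph{Step 2: a lower bound.} Let $\theta^{(j)}$ have $f=f^\circ$ and $P(0,0)=P(1,1)=\sigma:=\sqrt e\,r\rho^j$. Cut the sequence of blocks into i.i.d.\ trials, each ending when the increment of $T$ reaches $-1$ or $j$. A trial lasts at most $10$ time units on average. By the gambler's ruin formula, it ends at $j$ with probability at least $\rho^j/2$, and its last block is then $11110$.

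Consider the path that differs from $R$ exactly on these successful trials, each with its last letter removed. These intervals are not adjacent, and each has $S(I)=3j+1$. Each therefore multiplies the weight by at least $\sigma^2r^{-2(3j+1)}=e$. For small $r$, the law of large numbers gives
\[
\Lambda(\theta^{(j)})-\Lambda^\circ\ge\log(1-\sigma)+\rho^j/20>0 .
\]

Let $V_j$ be $U(\eps_j)$ with the interior of $U(\eps_{j+1})$ removed. It contains $\theta^{(j+1)}$, so B2 holds. Conditions B1 and B3 follow from \eqref{up3}, and Lemma~\ref{lem:wells} applies. \qed

\subsection{Proofs of Proposition \ref{prop} and Corollaries \ref{cor:form}--\ref{cor:sample}}

\begin{proof}[Proof of Proposition \ref{prop} and Corollary \ref{cor:form}]
Every local minimum value of a function is its infimum over some ball with rational center and radius. So these values form a countable set. If the function is definable in an o-minimal structure, this set is definable too. It is then a finite union of points and intervals, and hence finite.

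The real field with the exponential function and all restricted analytic functions is o-minimal \cite{DM}. Together with Theorem~\ref{thm:line}, this proves Corollary~\ref{cor:form}.

In cases 1 and 2 of the proposition, $K(\theta_1,\cdot)$ is a constant plus a finite combination of logarithms of polynomials, on the semialgebraic set where it is finite. In case 3 it is analytic on a neighborhood of a compact polytope containing $\Theta$, by \cite{Ruelle}. In every case it is definable in the structure of \cite{DM}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:open}]
Let $\theta_*$ be the source of Theorem~\ref{thm:full}, and take $N$ of the sets $V_j$ from its proof. Mix $\theta^{(j+1)}$ with the parameter having uniform rows, giving the latter weight $u$. This lowers $\Lambda$ by at most $-2\log(1-u)$. So each $V_j$ contains a positive $\tilde\theta_j$ with $\Lambda(\theta_*,\tilde\theta_j)>\Lambda^\circ$.

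By Lemma~\ref{lem:usc}, these $N$ inequalities persist for all $\theta_1$ near $\theta_*$. So does B1 for these $N$ sets, by joint upper semicontinuity and compactness of their boundaries. The proof of Lemma~\ref{lem:wells} now gives the $N$ minimizers. Finally, the positive parameters form an open dense subset of $\Theta_{17,16}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sample}]
Let $\hat\mu_N$ be the empirical law of the first $N$ complete blocks, and put
\[
\Delta_N=\sum_w|w|\,|\hat\mu_N(w)-\mu(w)| .
\]
We have $E|\hat\mu_N(w)-\mu(w)|^4\le4\mu(w)/N^2$ and $\sum_w|w|\mu(w)^{1/4}<\infty$. Minkowski's inequality gives $E\Delta_N^4\le C_rN^{-2}$. By Markov's inequality and the Borel-Cantelli lemma, $\Delta_N\le N^{-1/5}$ for all large $N$, almost surely.

Now let $N$ be the number of complete blocks in $Y_{1:n}$. Almost surely $N/n\to1/M$, and the two incomplete blocks have length $O(\log n)$. In a fixed neighborhood of $\theta^\circ$, both $\log Q_\theta(w)$ and $\log Z_\theta(w)$ lie in $[-C_r|w|,0]$. Using the reference path on the incomplete blocks, we obtain, uniformly in this neighborhood,
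\[
\sum_w\mu(w)\log Q_\theta(w)-O(n^{-1/5})\le\frac{\ell(\theta;Y_{1:n})}N\le\sum_w\mu(w)\log Z_\theta(w)+O(n^{-1/5}).
\]

Fix $j_0$ large. Let $n$ be large, and let $j\ge j_0$ satisfy $r^j\ge n^{-1/6}$. By \eqref{gain} and the bound following \eqref{barrier}, $\ell/N$ exceeds $M\Lambda^\circ$ at $\theta^{(j+1)}$ and is smaller than $M\Lambda^\circ$ on the boundary of $V_j$. So each such $V_j$ contains a local maximizer of $\ell$, and these lie in different components of $\{\ell>NM\Lambda^\circ\}$. There are at least $c\log n$ such indices $j$.
\end{proof}

\end{document}
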